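# A RANDOMIZED METHOD FOR SPARSE MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH NEARLY QUADRATIC DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra treat large complementarity problems by a Newton-type method with iterative linear algebra, but give no bound on the total work. We prove such a bound for a different, randomized method that uses the matrix only through matrix-vector products. Consider a monotone linear complementarity problem of dimension $n$ with at most $m\ge n$ nonzero coefficients, integer data bounded by $W$, and a solution bounded by a known number $R$. We compute an $\varepsilon$-solution in an expected number of $\tilde O(mn\ell^2)$ bit operations, where $\ell=\lceil\log_2(2nWR/\varepsilon)\rceil$. For linear programs with a primal-dual optimal pair bounded by $R$, the factor $n$ can be replaced by the smaller dimension of the constraint matrix. If $m=O(n)$ and $\ell$ is polylogarithmic, the cost is $\tilde O(n^2)$. This matches the best known bound for a single sparse linear system, whereas the previous bounds for general sparse linear programs were at least the cost of matrix multiplication.

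**Keywords:** Linear complementarity problems; Linear programming; Sparse matrices; Matrix-free methods; Coordinate methods; Bit complexity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x):=Mx+q\ge0,\qquad x^TF(x)=0. \tag{1}$$

We consider monotone problems, in which $M$ is positive semidefinite but not necessarily symmetric. They include all linear and convex quadratic programs. It is convenient to write

$$M=\begin{pmatrix}Q&-A^T\\ A&0\end{pmatrix},\qquad Q\in\mathbb R^{d\times d}\ \text{positive semidefinite}. \tag{2}$$

This is no restriction, since $d=n$ is allowed.

In large problems, $M$ is usually sparse and its factorizations are not. Kanzow and Petra [10] therefore solve the subproblems of their semismooth least squares method by LSQR [15]. They prove global and fast local convergence, but the number of inner iterations is not analyzed and depends on preconditioners chosen for each application.

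This leaves a basic question: how much more does a sparse complementarity problem cost than one sparse linear system? If the matrix has $m\ge n$ nonzero entries, LSQR solves a linear system with $O(mn)$ operations in exact arithmetic. Kelner [11] recently obtained this bound, up to logarithmic factors, in bit operations, improving on Peng and Vempala [16].

The known bounds for (1) are larger. We quote them without logarithmic factors.

- Interior-point methods solve $\sqrt n$ linear systems [12], which gives $mn^{3/2}$.
- For linear programs, dense methods reach the matrix multiplication time $n^\omega$, see [3, 19]. Their bit complexity is studied in [7].
- For linear programs with $d$ variables, there are also the bounds $(m+d^2)\sqrt d$ from [13] and $nd+d^{5/2}$ from [2].

When $d$ is of order $n$, none of these is below $n^\omega$, however sparse the matrix is. Even the recently announced estimate $\omega\le 9/4$ [14] leaves a gap to $n^2$.

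We close this gap. Suppose that the data are integers bounded by $W$ and that some solution is bounded by a known number $R$. Let $\ell=\lceil\log_2(2nWR/\varepsilon)\rceil$. Theorem 4.3 shows that (1) can be solved to accuracy $\varepsilon$ with an expected number of $O(d\ell)$ matrix-vector products and $\tilde O(nd\ell^2)$ further bit operations. For a sparse matrix, the total is $\tilde O(md\ell^2)$. No fast matrix multiplication is used.

The proof has two parts. First, we reduce the complementarity gap by a constant factor using one fixed inverse matrix and only $\tilde O(n)$ changes of single coordinates. Second, we construct from $O(d)$ matrix-vector products a representation of this inverse in which each such change costs $\tilde O(d\ell)$ bit operations.

Several ingredients come from earlier work. A long interior-point step is also reduced to a nonlinear equation with a fixed matrix in [19]. Our coordinate iteration is a stochastic mirror descent method in the tradition of [9], with the hyperbolic potential of [8]. Indices are drawn by sketching and rejection, as in [2]. The representation of the inverse is a variant of Storjohann's outer product adjoint formula [17]. Random perturbations that simplify the Smith form appear in [5]. Finally, we use Kelner's observation [11] that a small perturbation makes Dixon's lifting [4] matrix-free. We prove the versions of these tools that we need.

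Section 2 contains the reformulation and the algorithm, and Section 3 its convergence analysis. Section 4 describes the implementation and proves the complexity bound. Section 5 closes with some remarks.

We use the following notation. The Euclidean norm and its matrix norm are $\|\cdot\|$, and $e$ is the vector of all ones. Scalar functions act on vectors componentwise. Powers of two or four may have negative exponents. The symbol $\tilde O(\cdot)$ hides a fixed power of $\log(n\ell)$, and all implied constants are absolute.

## 2 Reformulation and Algorithm

Let $n\ge2$. The iterates will stay in the sets

$$\mathcal N(\mu):=\{x>0\mid x_iF_i(x)\ge\mu\ \ \forall i,\quad x^TF(x)\le2n\mu\}.$$

Suppose that $x\in\mathcal N(\mu)$, where $\mu$ is a power of four. We look for a point in $\mathcal N(\mu/4)$.

For a diagonal matrix $D$ whose diagonal entries are powers of two, put

$$\bar x:=\mu^{-1/2}D^{-1}x,\qquad \bar s:=\mu^{-1/2}DF(x),\qquad \bar M:=DMD.$$

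We choose $D$ so that

$$\tfrac12\le \bar x_i/\bar s_i\le2,\qquad \bar x_i\bar s_i\ge1\quad\forall i,\qquad \bar x^T\bar s\le2n. \tag{3}$$

The last two conditions hold for every $D$. In the scaled variables, $F$ becomes $\bar F(y):=\bar s+\bar M(y-\bar x)$. We fix the constants

$$\delta:=2^{-8},\qquad \Theta:=\lceil\ln(24n)\rceil,\qquad \beta:=2\delta/\Theta.$$

The method is inexact in the sense that $\bar M$ may be replaced by any positive semidefinite matrix $\tilde M$ with

$$\|\tilde M-\bar M\|\le\delta/(68n). \tag{4}$$

Let $\tilde F(y):=\bar s+\tilde M(y-\bar x)$ and $J:=(I+\tilde M)^{-1}$. Then $\|J\|\le1$.

We replace the complementarity condition by the curve

$$u(t):=\tfrac12e^{t}+a(t),\qquad v(t):=\tfrac12e^{-t}+a(t),\qquad a(t):=\delta\,(2-|t|/\Theta).$$

Without $a$, this would be the hyperbola $uv=1/4$ of the central path. The term $a$ keeps the branches from flattening too quickly. For $\theta\in\mathbb R^n$, define

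$$G(\theta):=u(\theta)-\bar x-J\big(u(\theta)+v(\theta)-\bar x-\bar s\big). \tag{5}$$

Since $\tilde MJ=I-J$, we have

$$\tilde F\big(u(\theta)-G(\theta)\big)=v(\theta)+G(\theta). \tag{6}$$

In particular, $G(\theta)=0$ if and only if $\tilde F(u(\theta))=v(\theta)$. We solve this equation one coordinate at a time, using the weights

$$r_i(\theta):=u(\theta_i)+v(\theta_i)+G_i(\theta)^2. \tag{7}$$

**Algorithm 2.1** (Inexact Coordinate Method)

(S.0) Choose $\mu_{\min}>0$, a power of four $\mu_0$, a point $x^0\in\mathcal N(\mu_0)$ and an integer $K$. Set $(x,\mu):=(x^0,\mu_0)$.

(S.1) If $\mu\le\mu_{\min}$: STOP.

(S.2) Choose $D$ with (3) and a positive semidefinite $\tilde M$ with (4).

(S.3) Set $\theta:=0$ and repeat $K$ times: draw $i$ with probability $r_i(\theta)/\sum_jr_j(\theta)$, and replace $\theta_i$ by the projection of $\theta_i-G_i(\theta)/r_i(\theta)$ onto $[-\Theta,\Theta]$.

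(S.4) Set $y:=u(\theta)-G(\theta)$ and choose $x^+$ with

$$(1+\|\bar M\|)\,\|\mu^{-1/2}D^{-1}x^+-y\|\le\delta/4. \tag{8}$$

If $x^+\in\mathcal N(\mu/4)$, set $(x,\mu):=(x^+,\mu/4)$. Go to (S.1).

The algorithm is run in finite precision. Let $\gamma<1$ be a power of two. A fixed rule replaces $u(\theta_i)$ and $v(\theta_i)$ by multiples $\hat u_i,\hat v_i$ of $\gamma$, with error at most $\gamma$. Inserting these in (5) and (7) gives $\hat G$ and $\hat r$. Steps (S.3) and (S.4) use these four quantities, and each step length $\hat G_i/\hat r_i$ is rounded to a nearest multiple of $\gamma$.

We call one execution of (S.2)–(S.4) a *pass*. It is *successful* if $x^+$ is accepted.

## 3 Convergence Properties

Throughout this section, $x,\mu,D$ and $\tilde M$ are fixed. We first show that $G$ has a zero at which the weights sum to $O(n)$.

**Lemma 3.1** *There is a vector $\theta^*$ with $G(\theta^*)=0$. It satisfies $\sum_i\cosh\theta_i^*\le12n$ and $\theta^*\in[-\Theta,\Theta]^n$.*

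**Proof.** The function $u$ is an increasing homeomorphism of $\mathbb R$, and $v(t)=u(-t)$. Hence $\psi:=-v\circ u^{-1}$ is also an increasing homeomorphism. Since $\tilde M$ is positive semidefinite,

$$y^T\big(\tilde F(y)+\psi(y)\big)\ge\sum_iy_i\big(\tilde F_i(0)+\psi(y_i)\big)\to\infty\qquad\text{as }\|y\|\to\infty.$$

By Brouwer's theorem, $\tilde F+\psi$ has a zero $y^*$. Then $\theta^*:=u^{-1}(y^*)$ is a zero of $G$.

Write $a_i:=a(\theta_i^*)$. Monotonicity of $\tilde F$ gives

$$0\le(u(\theta^*)-\bar x)^T(v(\theta^*)-\bar s)=\sum_i\Big[\tfrac14-\tfrac12e^{\theta_i^*}(\bar s_i-a_i)-\tfrac12e^{-\theta_i^*}(\bar x_i-a_i)+(\bar x_i-a_i)(\bar s_i-a_i)\Big].$$

By (3), both $\bar x_i-a_i$ and $\bar s_i-a_i$ are at least $1/\sqrt2-2\delta>0.69$. Both are at most $\sqrt{2\bar x_i\bar s_i}+\delta|\theta_i^*|$. Since $t^2\le2\cosh t$, their product is at most $4\bar x_i\bar s_i+4\delta^2\cosh\theta_i^*$. Therefore

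$$(0.69-4\delta^2)\sum_i\cosh\theta_i^*\le n/4+8n.$$

This proves the first bound. The second follows from $e^{|\theta_i^*|}\le24n$. □

Progress will be measured by the separable convex function

$$V(\theta):=\sum_i\big[\cosh\theta_i-\cosh\theta_i^*-(\theta_i-\theta_i^*)\sinh\theta_i^*\big].$$

It has its minimum value zero at $\theta^*$, and $\nabla V(\theta)=\sinh\theta-\sinh\theta^*$.

**Lemma 3.2** *For all $\theta\in[-\Theta,\Theta]^n$,*

$$G(\theta)^T\nabla V(\theta)\ge\|G(\theta)\|^2+\frac\beta4V(\theta) \tag{9}$$

*and*

$$\|G(\theta)\|^2\le\|\nabla V(\theta)\|^2\le132\,n\,V(\theta). \tag{10}$$

**Proof.** Let $\Delta$ denote the difference between a value at $\theta$ and at $\theta^*$. Put $w:=u-v=\sinh$ and $p:=u+v=\cosh+2a$. For $t\ne0$,

$$|p'(t)|=\big||\sinh t|-\beta\big|\le\cosh t-\beta.$$

Hence $|\Delta p_i|\le|\Delta w_i|-\beta|\Delta\theta_i|$, and so

$$-4\,\Delta u_i\,\Delta v_i=(\Delta w_i)^2-(\Delta p_i)^2\ge\beta\,\Delta w_i\,\Delta\theta_i.$$

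By (6) and monotonicity, $(\Delta u-G)^T(\Delta v+G)\ge0$. Consequently,

$$G^T\Delta w\ge\|G\|^2-\Delta u^T\Delta v\ge\|G\|^2+\frac\beta4\Delta w^T\Delta\theta.$$

Now $\Delta w=\nabla V(\theta)$, and $\Delta w^T\Delta\theta\ge V(\theta)$ by convexity. This proves (9), and the Cauchy-Schwarz inequality gives the first part of (10).

The $i$th term of $V$ equals $\int_{\theta_i^*}^{\theta_i}(\sinh t-\sinh\theta_i^*)\,dt$. Substituting $w=\sinh t$ shows that it is at least $(\Delta w_i)^2/(2\cosh\Theta)$. Since $\cosh\Theta\le66n$, the second part of (10) follows. □

We can now bound the number of coordinate steps.

**Theorem 3.3** *There are $K=O(n\log^3n)$ and a power of two $\gamma\ge n^{-O(1)}$, depending only on $n$, such that each pass of Algorithm 2.1 is successful with probability at least $3/4$.*

**Proof.** (a) We first consider one coordinate step without rounding. On the box $[-\Theta,\Theta]^n$ we have $r_i\ge\cosh\theta_i+G_i^2$, so $|G_i|/r_i\le1/2$. Over a distance of $1/2$, the function $\cosh$ grows at most by the factor $e^{1/2}<5/3$. The projection does not increase $V$, because $\theta^*$ lies in the box. If $i$ is drawn, Taylor's theorem therefore shows that the new point $\theta^+$ satisfies

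$$V(\theta^+)\le V(\theta)-\frac{G_i\,\nabla_iV(\theta)-\frac56G_i^2}{r_i}.$$

Averaging over $i$ and using (9), we obtain

$$\mathbb E\,V(\theta^+)\le V(\theta)-\frac{\frac16\|G\|^2+\frac\beta4V(\theta)}{\sum_jr_j}.$$

Let $\Gamma:=30n\Theta$. Lemma 3.1 and the definition of $V$ give $V(0)\le\Gamma$ and

$$\sum_j\cosh\theta_j\le V(\theta)+12n(1+2\Theta).$$

As $\Theta\ge4$, it follows that $\sum_jr_j\le\|G\|^2+V(\theta)+\Gamma$. Hence

$$\mathbb E\,V(\theta^+)\le V(\theta)-\frac\beta4\cdot\frac{V(\theta)}{V(\theta)+\Gamma}+\eta \tag{11}$$

holds with $\eta=0$.

(b) Next we account for rounding. Let $\gamma\le\delta/(16\sqrt n)$. Since $\|J\|\le1$, we have $\|\hat G-G\|\le3\sqrt n\,\gamma$. On the box, $V$ and $\|\nabla V\|$ are at most $n^{O(1)}$. By (10), so are $\|G\|$ and the $r_i$. Moreover, $r_i\ge1$ and $\hat r_i\ge1$.

Rounding thus changes each probability and each step by at most $n^{O(1)}\gamma$. So (11) holds for the rounded iteration with $\eta=n^{O(1)}\gamma$. We put

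$$\bar V:=\frac{\delta^2}{2^{12}n},\qquad K:=\Big\lceil\frac{44\,\Gamma}{\beta}\ln\frac{16\,\Gamma}{\bar V}\Big\rceil,$$

and choose $\gamma$ so small that $K\eta\le\bar V/16$.

(c) Let $V_k$ be the value of $V$ after $k$ steps, and let $\tau$ be the first $k$ with $V_k>10\Gamma$. By (11), $\mathbb E\,V_{\min\{\tau,K\}}\le\Gamma+K\eta$. Markov's inequality gives $\Pr(\tau\le K)\le1/8$.

The numbers $z_k:=\mathbb E[V_k\mathbf 1_{\tau>k}]$ satisfy

$$z_{k+1}\le\Big(1-\frac{\beta}{44\,\Gamma}\Big)z_k+\eta,$$

again by (11). Hence $z_K\le\bar V/8$. A second use of Markov's inequality shows that $V_K\le\bar V$ with probability at least $3/4$.

(d) It remains to show that the pass is successful if $V_K\le\bar V$. In this case, (10) gives $\|G\|\le\|\nabla V\|\le\delta/4$ at the final $\theta$. Since $\cosh t$ is a 1-Lipschitz function of $\sinh t$, we also have $\sum_i\cosh\theta_i\le13n$.

The computed point is $y=\hat u-\hat G$, and $\tilde F(y)=\hat v+\hat G$ as in (6). In the maximum norm, these vectors are within $\delta/4+4\sqrt n\,\gamma\le\delta/2$ of $u(\theta)$ and $v(\theta)$. Furthermore, (3) yields

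$$\|y-\bar x\|\le\|\hat u+\hat v\|_1+\|\bar x+\bar s\|_1\le14n+3n,$$

so $\|\bar F(y)-\tilde F(y)\|\le\delta/4$ by (4).

Let $y^+:=\mu^{-1/2}D^{-1}x^+$. By (8), the vectors $y^+$ and $\bar F(y^+)$ are within $\delta$ of $u(\theta)$ and $v(\theta)$. Since $\delta\le a(\theta_i)\le2\delta$,

$$0\le y_i^+-\tfrac12e^{\theta_i}\le3\delta,\qquad 0\le\bar F_i(y^+)-\tfrac12e^{-\theta_i}\le3\delta.$$

Thus $y^+>0$, every product $y_i^+\bar F_i(y^+)$ is at least $1/4$, and the sum of these products is at most $n/4+39\delta n+9\delta^2n\le n/2$. This means that $x^+\in\mathcal N(\mu/4)$. □

## 4 Implementation and Complexity

A pass needs only $\tilde O(n)$ coordinate steps, but each involves the dense matrix $J$, which we cannot afford to compute. Subsection 4.1 collects some standard facts. Subsection 4.2 constructs a substitute for $J$, and Subsection 4.3 uses it to carry out a pass. The main result follows in Subsection 4.4.

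### 4.1 General Considerations

We count bit operations on a random access machine with fair random bits, and we use the following facts.

(F1) Multiplication, division with remainder and extended greatest common divisors of $b$-bit integers take $b\,(\log b)^{O(1)}$ bit operations. The same bound holds for recovering a fraction, with numerator and denominator at most $2^b$ in absolute value, from its residue modulo an $O(b)$-bit integer that exceeds $2^{2b+1}$ and is coprime to the denominator. A $d\times d$ Toeplitz matrix can be multiplied by a vector, both with $b$-bit entries, in $db\,(\log db)^{O(1)}$ bit operations. See [6, 18].

(F2) If $g^1,\dots,g^k$ are independent uniform vectors in $\{\pm1\}^n$, $z\in\mathbb R^n$ and $0<\zeta<1$, then

$$\Big|\frac1k\sum_j\big((g^j)^Tz\big)^2-\|z\|^2\Big|\le\zeta\|z\|^2$$

with probability at least $1-2e^{-k\zeta^2/12}$. See [1].

Until Subsection 4.4, we assume that $d\ge2$, that $M,q,x^0$ are integral, and that $n,\|M\|,\|q\|,\mu_0$ and $1/\mu_{\min}$ are at most $2^{O(\ell)}$.

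Let $x\in\mathcal N(\mu)$ with $\mu_{\min}<\mu\le\mu_0$. Monotonicity gives

$$x^TF(x^0)+(x^0)^TF(x)\le4n\mu_0.$$

Since $x^0\ge e$ and $F(x^0)\ge e$, all $x_i$ and $F_i(x)$ lie between $\mu/(4n\mu_0)$ and $4n\mu_0$. Hence $\|D\|$, $\|D^{-1}\|$ and $\|\bar M\|$ are at most $2^{O(\ell)}$.

We can therefore satisfy (8) by rounding $\mu^{1/2}Dy$ to one fixed dyadic grid of width $2^{-O(\ell)}$. In every pass, the entries of $x,\bar x,\bar s$ and $\bar M$ are then dyadic numbers with $O(\ell)$ bits.

### 4.2 An Implicit Inverse

After a small random perturbation, the inverse of an integer matrix is determined modulo one by ten vectors.

**Lemma 4.1** *Let $d\ge2$, and let $\kappa\ge\max\{18,\log_2d\}$ be an integer. Let $C\in\mathbb Z^{d\times d}$ be positive semidefinite with entries at most $2^\kappa$ in absolute value. There is a randomized procedure that chooses a positive semidefinite integer matrix $P$ with $\|P\|=O(d^4\kappa)$ and has the following property. For*

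$$B:=I+2^\kappa(C+P),$$

*it returns, with probability at least $1/2$, the number $N:=\det B$ and matrices $Y,Z\in\mathbb Z^{d\times5}$ such that*

$$NB^{-1}\equiv YZ^T\pmod N. \tag{12}$$

*All returned numbers have $O(d\kappa)$ bits. The procedure uses $O(d)$ products of $C$ or $C^T$ with vectors of $O(\kappa)$-bit integers, and $d^2\kappa\,(\log d\kappa)^{O(1)}$ further bit operations.*

**Proof.** Let $X$ be the least power of two with $X\ge10^4d^3\kappa$. Let $T=(t_{i-j})$ be a Toeplitz matrix whose $2d-1$ parameters are uniform in $\{0,\dots,X-1\}$. Let $\xi_1,\dots,\xi_d$ be uniform in $\{dX,\dots,dX+X-1\}$. All choices are independent. Put $P:=T+\operatorname{diag}(\xi)$.

Since $\|T\|\le dX$, the matrix $P$ is positive semidefinite and $\|P\|\le3dX$. It follows that $B$ is positive definite and $\|B\|\le2^{7\kappa}$. Each leading principal minor of $B$ is thus a positive integer with at most $7d\kappa$ prime factors. It is odd because $B\equiv I\pmod 2$.

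Each of our random integers falls into a given residue class modulo a prime $p$ with probability at most $\chi_p:=1/p+1/X$. Call an odd prime *small* if $p\le X/(10d)$, and *large* otherwise. For large primes, $\chi_p\le11d/X$.

(a) We show that, with probability at least $0.71$, the matrix $B$ has corank at most one modulo every prime.

Let $p$ be small. Fix $\xi$ and a nonzero $z\in\mathbb F_p^d$, and let $z_j$ be its first nonzero entry. The $i$th equation of $Bz\equiv0$ determines $t_{i-j}$ modulo $p$ in terms of parameters with smaller index. Hence $\Pr(Bz\equiv0)\le\chi_p^d$.

The expected number of nonzero kernel vectors is therefore at most $(p\chi_p)^d\le e^{1/10}$. Corank two requires at least $p^2-1$ such vectors. Since $\sum_{p\text{ odd}}1/(p^2-1)\le1/4$, the small primes contribute a failure probability below $0.28$.

For the large primes, fix $T$ and reveal $\xi_1,\xi_2,\dots$ in turn. Let $B_k$ be the leading $k\times k$ block of $B$. If $B$ has corank at least two modulo $p$, then for some $k$ the prime $p$ divides $\det B_k$, and $B_{k+1}$ has the same rank as $B_k$ modulo $p$.

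Given the other entries, at most one residue of the last diagonal entry of $B_{k+1}$ yields equal ranks. Indeed, two such residues would put the last unit vector in the span of the first $k$ columns of $B_{k+1}$, and these columns would have larger rank than $B_k$. The prime factors of $\det B_k$ are known before $\xi_{k+1}$ is revealed. So the large primes contribute at most $d\cdot7d\kappa\cdot11d/X<0.01$.

(b) Suppose that the event in (a) holds. Then the adjugate $H:=NB^{-1}$ is nonzero modulo every prime. Draw $a^j,b^j$, $j=1,\dots,5$, independently and uniformly from $\{0,\dots,X-1\}^d$, and put $h_j:=(a^j)^THb^j$.

A given prime factor $p$ of $N$ divides all $h_j$ with probability at most $(2\chi_p)^5$. The sum over small primes is at most $\sum_{p\text{ odd}}(2.1/p)^5<0.19$. The sum over large prime factors of $N$ is at most $7d\kappa\cdot22d/X<0.01$. Together with (a), this shows that

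$$\gcd(N,h_1,\dots,h_5)=1 \tag{13}$$

holds with probability at least $1/2$.

Assume (13), and choose $c_j$ with $\sum_jc_jh_j\equiv1\pmod N$. By Jacobi's identity, every $2\times2$ minor of $H$ is a multiple of $N$. Hence

$$h_jH\equiv(Hb^j)(H^Ta^j)^T\pmod N.$$

So (12) holds if $Y$ has the columns $c_jHb^j$ and $Z$ has the columns $H^Ta^j$, both reduced modulo $N$.

(c) It remains to compute these quantities. For a right-hand side $b$, set $f^0:=b$ and

$$z^k:=f^k\bmod2^\kappa,\qquad f^{k+1}:=2^{-\kappa}(f^k-Bz^k).$$

The vectors $f^k$ are integral because $B\equiv I\pmod{2^\kappa}$, and their entries have $O(\kappa)$ bits. After $L$ steps,

$$\sum_{k<L}2^{k\kappa}z^k\equiv B^{-1}b\pmod{2^{L\kappa}}.$$

Each step needs one product with $C$ and one with $P$. We apply this to $B^{-1}b^j$ and, with transposes, to $B^{-T}a^j$.

The numbers $N$ and $h_j$ and the entries of $Hb^j$ and $H^Ta^j$ have $O(d\kappa)$ bits. By (F1), $L=O(d)$ steps therefore suffice to recover the five fractions $(a^j)^TB^{-1}b^j=h_j/N$. By (13), the least common multiple of their reduced denominators is $N$.

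Multiplying the lifted vectors by $N$ and taking residues of least absolute value gives $Hb^j$ and $H^Ta^j$. The $c_j$ come from the extended Euclidean algorithm. The cost follows from (F1). □

### 4.3 The Coordinate Steps

**Proposition 4.2** *Under the assumptions of Subsection 4.1, a pass can be implemented with $O(d)$ products of $M$ or $M^T$ with vectors of $O(\ell)$-bit integers and $\tilde O(nd\ell)$ further bit operations, so that it is successful with probability at least $1/4$.*

**Proof.** (a) We first choose $\tilde M$. The matrix $\bar M$ has the form (2) with blocks $\bar Q$ and $\bar A$. Let $\nu=2^{O(\ell)}$ be a power of two that is a common denominator of $\gamma$ and the entries of $\bar M,\bar x,\bar s$.

For a power of two $\sigma\ge\nu^2$, apply Lemma 4.1 to

$$C:=\sigma(I+\bar Q+\bar A^T\bar A),$$

with $\kappa=O(\ell+\log\sigma)$. Define $\tilde M$ by adding $(P+2^{-\kappa}I)/\sigma$ to the block $\bar Q$. Then $\tilde M$ is positive semidefinite, and block elimination gives

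$$J=J_0+2^\kappa\sigma\nu^{-2}E_1B^{-1}E_2^T,$$

where

$$J_0:=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad E_1:=\nu\begin{pmatrix}I\\-\bar A\end{pmatrix},\qquad E_2:=\nu\begin{pmatrix}I\\ \bar A\end{pmatrix}.$$

Put

$$b:=\nu(\hat u+\hat v-\bar x-\bar s),\qquad f:=\hat u-\bar x-J_0b/\nu.$$

The entries $b_i$ and $f_i$ depend only on $\theta_i$. The matrices $E_1,E_2$ and the vector $b$ are integral, with norms at most $2^{O(\ell)}$, uniformly in $\sigma$ and in $\theta\in[-\Theta,\Theta]^n$.

We fix $\sigma=2^{O(\ell)}$ so large that (4) holds and that $\sigma>2\sqrt n\,\|E_1\|\|E_2\|\|b\|$ throughout the box. Since $\|B^{-1}\|\le1/\sigma$, we then have

$$|g^TE_1B^{-1}E_2^Tb|<1/2\qquad\forall g\in\{0,\pm1\}^n. \tag{14}$$

(b) Suppose that Lemma 4.1 has succeeded. We compute $E_1Y$ and $E_2Z$ modulo $N$. Splitting the entries of $Y$ and $Z$ into blocks of $\ell$ bits, this takes $O(d)$ matrix-vector products.

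By (12) and (14), the integer $N\,g^TE_1B^{-1}E_2^Tb$ is the residue of least absolute value of

$$(g^TE_1Y)\,\big((E_2Z)^Tb\big)\pmod N.$$

This residue determines

$$g^T\hat G=g^Tf-2^\kappa\sigma\nu^{-3}\,g^TE_1B^{-1}E_2^Tb \tag{15}$$

exactly.

We maintain the five residues $(E_2Z)^Tb$, at a cost of $\tilde O(d\ell)$ for each change of one coordinate. If $g^TE_1Y$ and $g^Tf$ are available, then (15) can also be evaluated in $\tilde O(d\ell)$ operations. In particular, this holds for unit vectors $g$, that is, for each $\hat G_i$.

(c) Next we draw the index $i$. Arrange the indices as the leaves of a binary tree of depth at most $h:=\lceil\log_2n\rceil$, and identify each node with the set $\alpha$ of leaves below it.

At the start of the pass, draw $k=O(\log^3n)$ sign vectors $g^j$. Let $g^j_\alpha$ agree with $g^j$ on $\alpha$ and vanish elsewhere. At each node we store

$$(g_\alpha^j)^TE_1Y\bmod N,\qquad (g^j_\alpha)^Tf\qquad(j=1,\dots,k),\qquad\text{and}\qquad\sum_{i\in\alpha}(\hat u_i+\hat v_i).$$

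Computing these from the leaves upwards costs $\tilde O(nd\ell)$. A coordinate step affects only one path of the tree. By (15), each number

$$\rho_\alpha:=\sum_{i\in\alpha}(\hat u_i+\hat v_i)+\frac1k\sum_j\big((g_\alpha^j)^T\hat G\big)^2$$

can be evaluated exactly in $\tilde O(d\ell)$ operations.

Write $\hat r(\alpha):=\sum_{i\in\alpha}\hat r_i$. Call the signs *valid* at $\theta$ if

$$|\rho_\alpha-\hat r(\alpha)|\le\hat r(\alpha)/(4h)\qquad\text{for all nodes }\alpha.$$

Starting from the root $\alpha_0$, repeatedly choose a child with probability proportional to its value of $\rho$. Let $\pi_i$ be the probability of reaching the leaf $i$; it is computed along the way. Accept $i$ with probability $\hat r_i/(4\rho_{\alpha_0}\pi_i)$, and otherwise start again from the root.

If the signs are valid, then

$$\pi_i\ge\Big(1-\frac1{2h}\Big)^h\frac{\hat r_i}{\hat r(\alpha_0)}\ge\frac{\hat r_i}{2\,\hat r(\alpha_0)},$$

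so the acceptance probability is at most one. One trial returns $i$ with probability $\hat r_i/(4\rho_{\alpha_0})$, and it returns some index with probability at least $1/5$.

The returned index therefore has exactly the distribution required in (S.3). All probabilities are rational numbers with $\tilde O(d\ell)$ bits. Hence a coordinate step has expected cost $\tilde O(d\ell)$ whenever the signs are valid.

(d) The trajectory defined by (S.3) does not involve the signs. By (F2) and a union bound over its $K$ states and at most $2n$ nodes, we can choose $k=O(\log^3n)$ so that independent signs are valid along the whole trajectory with probability at least $7/8$. For fixed signs, the implemented iteration has the same transition probabilities at every state where they are valid. The two can thus be coupled to agree until the first invalid state.

We abort the pass if an operation is undefined or if the work exceeds a limit of order $\tilde O(nd\ell)$. By Markov's inequality, the limit can be chosen so that it is reached before the first invalid state with probability at most $1/8$. Step (S.4) needs $n$ evaluations of (15) and one product for the exact test $x^+\in\mathcal N(\mu/4)$.

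By Lemma 4.1 and Theorem 3.3, the pass is successful with probability at least $\frac12\big(\frac34-\frac18-\frac18\big)=\frac14$. □

### 4.4 The Complexity Bound

A standard artificial variable, as in [12], provides the starting point.

**Theorem 4.3** *Let $M$ have the form (2), and let $M$ and $q$ have integer entries of absolute value at most $W\ge1$. Suppose that (1) has a solution with entries at most a given number $R\ge1$. Let $\varepsilon\in(0,1)$ and $\ell:=\lceil\log_2(2nWR/\varepsilon)\rceil$. There is a randomized algorithm whose output $x$ always satisfies*

$$x\ge0,\qquad F(x)\ge-\varepsilon e,\qquad\sum_ix_i|F_i(x)|\le\varepsilon, \tag{16}$$

*and which has the following properties:*

*(a) In expectation, it uses $O(d\ell)$ products of $M$ or $M^T$ with vectors of $O(\ell)$-bit integers and $\tilde O(nd\ell^2)$ further bit operations.*

*(b) If $M$ is given by a list of at most $m\ge n$ nonzero entries, its expected total cost is $\tilde O(md\ell^2)$ bit operations.*

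**Proof.** We may assume that $R$ is a power of four. Let $S$ be the least power of four with $S\ge nWR+W$, and put $c:=Se-F(Re)$. Then $0\le c\le2Se$. Consider the complementarity problem for

$$F^a(\tau,x):=\big(RS+c^T(Re-x),\ F(x)+\tau c\big).$$

Its matrix is integral and has the form (2), with $n+1$ and $d+1$ in place of $n$ and $d$. Since $F^a(1,Re)=(RS,Se)$, the point $(1,Re)$ lies in $\mathcal N(\mu_0)$ for $\mu_0:=RS$.

Run Algorithm 2.1 from this point with $\mu_{\min}:=\varepsilon/(4(n+1)^2)$. The assumptions of Subsection 4.1 hold, and $O(\ell)$ successful passes are needed. Proposition 4.2 now gives (a). Statement (b) follows because one sparse product costs $\tilde O(m\ell)$ bit operations.

Let $(\tau,x)$ be the final iterate, and let $g\le2(n+1)\mu_{\min}$ be its complementarity gap. If $x^*$ solves (1) with $x^*\le Re$, then $(0,x^*)$ solves the enlarged problem, and the first component of $F^a(0,x^*)$ is at least $RS$. Monotonicity therefore yields $\tau RS\le g$. Since $F(x)+\tau c>0$, we obtain

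$$F(x)\ge-\tau c\ge-2ge\ge-\varepsilon e.$$

The first component of $F^a(\tau,x)$ is positive, so $c^Tx\le(2n+1)RS$. Hence

$$\sum_ix_i|F_i(x)|\le g+\tau c^Tx\le(2n+2)g\le\varepsilon.\qquad\square$$

Condition (16) also makes the least squares merit function of [10] small. The $i$th Fischer-Burmeister term is at most $\sqrt{x_iF_i(x)}$ in absolute value if $F_i(x)\ge0$, and at most $2\varepsilon$ otherwise. The merit function is therefore $O(\varepsilon+n\varepsilon^2)$.

**Corollary 4.4** *Consider the program*

$$\min\ \varphi(z):=\tfrac12z^TQz+c^Tz\quad\text{s.t.}\quad Az\ge b,\ z\ge0,$$

*where $Q$ is symmetric positive semidefinite and $A\in\mathbb Z^{k\times d}$. Let $n:=k+d$. Assume that all data are integers bounded by $W$, that $Q$ and $A$ together have at most $m\ge n$ nonzero entries, and that some primal-dual optimal pair has entries at most a given $R\ge1$. With $\varepsilon$ and $\ell$ as in Theorem 4.3, a point $z\ge0$ with*

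$$Az\ge b-\varepsilon e,\qquad\varphi(z)\le\varphi_{\min}+\varepsilon$$

*can be computed in an expected number of $\tilde O(md\ell^2)$ bit operations. For linear programs, the bound is $\tilde O(m\min\{k,d\}\,\ell^2)$.*

**Proof.** Apply Theorem 4.3 with accuracy $\varepsilon':=\varepsilon/(1+nR)$ to

$$F(z,y)=(F^1,F^2):=(Qz+c-A^Ty,\ Az-b).$$

If $z^*\le Re$ is optimal, then convexity and (16) give

$$\varphi(z)-\varphi(z^*)\le z^TF^1+y^TF^2-(z^*)^TF^1-y^T(Az^*-b)\le\varepsilon'(1+nR).$$

If $Q=0$, the two blocks of variables may be interchanged in (2). □

A linear system is a special case of Corollary 4.4: split each variable into two nonnegative ones, and each equation into two inequalities. For $m=O(n)$ and polylogarithmic $\ell$, any improvement of our bound $\tilde O(n^2)$ by a power of $n$ would therefore also improve the bound of [11] for sparse linear systems.

## 5 Conclusions

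For integer data and a known bound on a solution, we have shown that a sparse monotone linear complementarity problem can be solved approximately within the best known time for one sparse linear system, up to logarithmic factors in the dimension, the two size bounds and the accuracy. The same holds for linear and convex quadratic programs. No problem-specific preconditioner is needed.

The result concerns worst-case complexity. The constants and logarithmic factors are large, and we have not tested the method numerically. The implicit inverse and the sampling tree occupy $\tilde O(nd\ell)$ bits, so the method does not share the low storage requirement of the approach in [10]. It remains open whether the same running time can be reached with nearly linear storage, or by a deterministic method.
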